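# Optimal Convergence Rates for Lexinvariant Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is *lexinvariant* if relabelling its vocabulary merely relabels its predictions, so that the role of every token must be inferred from context. We determine how much context this requires. For $d$ tokens and context length $T$, the best previous bound on the average prediction error was of order $(d/T)^{1/4}$, up to logarithms. We identify the optimal worst-case error up to a factor $1+o(1)$ as $d$ and $T$ grow in any manner. It is asymptotic to $\sqrt{2d\log d/T}$ when $T\gg d\log d$, and is attained already by stationary bigram languages. We also find the optimal error, up to constant factors, over stationary languages with any prescribed token frequencies, provided no single token dominates. This second result allows infinite vocabularies, where averaging over all relabellings is undefined. Our lower bounds apply to every lexinvariant model, including those that are invariant only in distribution.

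## 1 Introduction

The symbols in a text often have no fixed meaning. Variables in a program can be renamed, and an enciphered message has the same structure as its plaintext. For such data we may want a next-token predictor $q$ that satisfies
$$
q(g\cdot v\mid g\cdot x)=q(v\mid x) \tag{1}
$$
for every context $x$, token $v$, and permutation $g$ of the vocabulary. Huang et al. (2023) call such a model *lexinvariant*. They build one by drawing fresh random token embeddings for each sequence, in which case (1) holds in distribution. Işık et al. (2024) use random embeddings in a related way for interchangeable symbols in formal languages. Real languages do not satisfy (1), however, and so imposing it has a cost. Our aim is to determine this cost.

**Convergence to the true language.** Let $p$ be any language over $d$ tokens. Huang et al. (2023) showed that the average of $p$ over all $d!$ relabellings eventually predicts almost as $p$ does. With probability $1-\delta$, the $\ell_1$ distance between the two next-token distributions, averaged over the first $T$ positions, is at most $\varepsilon$ once
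$$
T\ \ge\ \frac{d}{\varepsilon^4}\,\mathrm{polylog}(d,1/\varepsilon,1/\delta). \tag{2}
$$
We know of no later improvement, and of no lower bound. Two questions therefore remain. What is the best rate that *any* lexinvariant model can achieve? And what governs the error when the vocabulary is larger than the context, so that (2) says nothing?

**Finite vocabularies.** Let $R(d,T)$ be the least expected average error of a lexinvariant model on the worst language. Let $\Psi(r)$ be the largest $\ell_1$ distance between two distributions whose relative entropy is at most $r$. Theorem 4.1 shows that
$$
R(d,T)=(1+o(1))\,\Psi\!\left(\frac{\log d!}{T}\right) \tag{3}
$$
whenever $d,T\to\infty$. For small $\varepsilon$, the context length that is necessary and sufficient is thus $(2+o(1))\,d\log d/\varepsilon^2$.

The upper bound in (3) follows from the classical analysis of Bayesian mixtures (Solomonoff, 1978). Our contribution is the matching lower bound. We construct a bigram language whose text, once relabelled, is almost useless for prediction until nearly all of the $\log d!$ nats needed to identify the relabelling have accumulated.

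**Arbitrary token frequencies.** Number the tokens $1,2,\dots$ in order of decreasing frequency, and for a text $x$ put
$$
S(x):=\sum_{v\text{ occurs in }x}\log(v+1), \tag{4}
$$
where each distinct token is counted once. We show that $S$ takes the place of $\log d!$. Over stationary languages with token frequencies $\mu$, the optimal error has order
$$
\rho(\mu,T):=\mathbb E\min\left\{1,\sqrt{S(\xi_1,\dots,\xi_T)/T}\right\},\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mu, \tag{5}
$$
provided the largest frequency is bounded away from one (Theorem 4.3). The vocabulary may be infinite. Under Zipf's law with exponent $s>1$, the rate is $\sqrt{T^{1/s-1}\log T}$.

An infinite symmetric group has no uniform distribution to average over. We therefore obtain our model by *stochastic symmetrisation* (Cornish, 2024; see also Kim et al., 2023), which samples a transformation depending on the input and applies an unconstrained model in the transformed coordinates.

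**Ciphers and patterns.** Lexinvariant prediction is closely related to breaking a substitution cipher. Shannon (1949) argued that the key is determined after about $\log d!/r$ symbols, where $r$ is the redundancy per symbol. Our lower bound shows that for some bigram languages, even useful prediction must wait this long. Its proof uses the principle that the output of a capacity-achieving code resembles noise (Shamai and Verdú, 1997). A similarly abrupt transition occurs in random graph matching (Wu et al., 2022).

Texts modulo relabelling have also been studied in compression, under the name of *patterns* (Orlitsky et al., 2004; Gemelos and Weissman, 2006). That work concerns the redundancy and entropy rate of the pattern process. Here we compare, over a finite horizon, against a predictor that sees the labels.

**Outline.** Section 2 sets up the problem. Section 3 constructs the lexinvariant model and bounds its error. Section 4 gives the optimal rates, and Section 5 works through some special cases. Longer proofs are collected in the appendices.

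## 2 Background on lexinvariant models

### 2.1 Languages and predictors

The vocabulary $V$ is either $\{1,\dots,d\}$ with $d\ge2$, or $\{1,2,\dots\}$. We write $G$ for its group of permutations, which acts on finite sequences token by token. All logarithms are natural.

A *language* $p$ is the law of a sequence $X_1,X_2,\dots$ in $V$. For a finite sequence $x$, called a *context*, $p(x)$ is the probability that the text begins with $x$, and $p(\cdot\mid x)$ is the law of the next token. The latter is arbitrary when $p(x)=0$. A *bigram language* is a time-homogeneous Markov chain. The *token frequencies* of a stationary language are the law of $X_1$.

When $V$ is finite, $\Delta$ denotes the probability vectors on $V$. When $V$ is infinite, it denotes the subprobability vectors, since mass cannot then be spread evenly over the unseen tokens. The group acts on $\Delta$ by $(g\cdot u)(v)=u(g^{-1}\cdot v)$.

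**Definition 2.1.** A *predictor* $q$ assigns to each context $x$ the law of a random element $Q(x)$ of $\Delta$. It is *lexinvariant* if, for all $g$ and $x$,
$$
Q(g\cdot x)\overset{d}{=}g\cdot Q(x).
$$
Its *error* on a language $p$ is
$$
\mathrm{err}_T(p,q):=\frac1T\sum_{t=1}^T\mathbb E\,\big\|p(\cdot\mid X_{<t})-Q(X_{<t})\big\|_1 ,
$$
where $X\sim p$, and the internal randomness of $q$ is independent of $X$.

**Example 2.2.** A deterministic predictor is lexinvariant exactly when (1) holds. A network that reads and scores tokens only through i.i.d. random embeddings is also lexinvariant, although it need not satisfy (1) for any fixed draw of the embeddings.

**Definition 2.3.** For $V=\{1,\dots,d\}$, let
$$
R(d,T):=\sup_p\ \inf_{q\text{ lexinvariant}}\ \mathrm{err}_T(p,q).
$$
We write $R_{\rm bi}(d,T)$ when the supremum is restricted to stationary bigram languages. For a distribution $\mu$ on a finite or infinite $V$, we write $R(\mu,T)$ when it is restricted to stationary languages with token frequencies $\mu$.

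The predictor here may depend on $p$, so these quantities measure only the cost of the symmetry constraint.

**Remark 2.4.** A change of variables shows that a lexinvariant predictor has the same error on $p$ as on every relabelling of $p$.

### 2.2 Relative entropy and $\ell_1$ distance

Define
$$
\Psi(r):=\sup\{\|P-P'\|_1:\ \mathrm{KL}(P\,\|\,P')\le r\},
$$
where $P$ and $P'$ range over distributions on finite sets. This is the inverse of the optimal bound in Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003).

We need only elementary properties. Mixing pairs of distributions on disjoint sets shows that $\Psi$ is concave. It is nondecreasing and tends to $\Psi(\infty):=2$. Pinsker's inequality gives $\Psi(r)\le\sqrt{2r}$, and nearly fair coins show that $\Psi(r)\sim\sqrt{2r}$ as $r\to0$.

By data processing, it suffices to take $P$ and $P'$ Bernoulli with parameters $\alpha\ge\beta$. Their distance is then $2(\alpha-\beta)$, and their relative entropy is
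$$
\mathrm{kl}(\alpha,\beta)=\int_\beta^\alpha\frac{\alpha-u}{u(1-u)}\,du. \tag{6}
$$

## 3 Symmetrising a language

### 3.1 Motivating idea

The orbit $[x]:=G\cdot x$, or *pattern*, of a context records which of its positions hold equal tokens. Given the pattern, we can guess the original labels, consult $p$, and translate its answer back. Writing $p([x]):=\sum_{x'\in[x]}p(x')$, the natural guess is the posterior
$$
\gamma(x'\mid x):=p(x')/p([x]),\qquad x'\in[x].
$$

A guess $x'$ determines a permutation $g$ with $g\cdot x'=x$ only up to the stabiliser of $x'$, which permutes the unseen tokens. We therefore first make the answer invariant under this stabiliser. Let $\Pi_xu$ agree with $u\in\Delta$ on the tokens occurring in $x$. On the remaining tokens, let it equal the average of $u$ over those tokens if $V$ is finite, and zero otherwise. Then $\Pi_x$ is a linear projection and an $\ell_1$ contraction.

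### 3.2 End-to-end procedure

**Definition 3.1.** Given $x$ with $p([x])>0$, the predictor $\mathrm{sym}(p)$ proceeds as follows:

1. Sample $x'\sim\gamma(\cdot\mid x)$.
2. Choose any $g\in G$ with $g\cdot x'=x$.
3. Return $g\cdot\Pi_{x'}\,p(\cdot\mid x')$.

If $p([x])=0$, it returns the point mass at the last token of $x$. We write $\bar q(\cdot\mid x)$ for the expectation of the output.

This is the sampling procedure of Cornish (2024), with the sampled coset represented by a point of the orbit.

**Proposition 3.2.** *Both $\mathrm{sym}(p)$ and $\bar q$ are lexinvariant.*

*Proof.* Two choices of $g$ differ by an element of the stabiliser of $x'$, which fixes $\Pi_{x'}p(\cdot\mid x')$. The output is thus independent of this choice. Replacing $x$ by $h\cdot x$ leaves $\gamma(\cdot\mid x)$ unchanged and replaces $g$ by $hg$. This proves the first claim, and taking expectations gives the second. ∎

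Summing over $x'$ gives
$$
\bar q(v\mid x)=p([xv])/p([x])\qquad\text{for $v$ occurring in $x$.} \tag{7}
$$
For finite $V$, the remaining mass is spread evenly over the unseen tokens. In that case $\bar q$ is the next-token law of $\bar p(x):=p([x])/|[x]|$, which is the average of $p$ over $G$ considered by Huang et al. (2023).

### 3.3 Error bounds

**Theorem 3.3.** *Let $p$ be any language, let $\delta\in(0,1)$, and put $e_t:=\|p(\cdot\mid X_{<t})-\bar q(\cdot\mid X_{<t})\|_1$.*

*(a) With probability at least $1-\delta$, for all $T$ simultaneously,*
$$
\sum_{t\le T}e_t^2\le108\,S(X_{\le T})+72\log(1/\delta).
$$

*(b) If $|V|=d$, the same statement holds with right-hand side $4\log d!+8\log(1/\delta)$. Moreover, $\mathrm{err}_T(p,\bar q)\le\Psi(\log d!/T)$.*

*(c) We have $\mathrm{err}_T(p,\mathrm{sym}(p))\le2\,\mathrm{err}_T(p,\bar q)$.*

*Proof.* Deferred to Appendix A. ∎

By Cauchy–Schwarz, part (b) replaces (2) with $T\ge(4\log d!+8\log(1/\delta))/\varepsilon^2$. Part (a) holds for any fixed numbering of the tokens, and does not require stationarity.

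## 4 Optimal rates

### 4.1 Finite vocabularies

Our first main result says that no lexinvariant predictor improves on the expected error bound of Theorem 3.3(b) in the worst case, even by a constant factor.

**Theorem 4.1.** *For all $d$ and $T$,*
$$
R_{\rm bi}(d,T)\le R(d,T)\le\Psi(\log d!/T).
$$
*If $d\to\infty$ and $T\to\infty$ in any manner, then*
$$
\frac{R_{\rm bi}(d,T)}{\Psi(\log d!/T)}\longrightarrow1 .
$$

*Proof.* Deferred to Appendix B.2. ∎

The lower bound comes from the following family of languages.

**Proposition 4.2.** *Fix a dyadic rational $\beta\in(0,1)$ and a number $\alpha_0\in(\beta,1)$. For all large $d$ and all $\alpha\in(\beta,\alpha_0]$, there are a stationary bigram language $p$ on $d$ tokens and a time*
$$
T^*=(1+o(1))\,\frac{\log d!}{\mathrm{kl}(\alpha,\beta)}
$$
*such that, for every lexinvariant $q$ and every $T\le T^*$,*
$$
\mathrm{err}_T(p,q)\ge\big(1-1/T-o(1)\big)\cdot2(\alpha-\beta).
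$$
*The $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $\alpha$, $T$ and $q$.*

*Proof.* Deferred to Appendix B.1. ∎

In this language, each token has a preferred set of successors. That set contains a fraction $\beta$ of the tokens in use and receives probability $\alpha$. Uniform guessing therefore has error $2(\alpha-\beta)$, and the proposition says that a lexinvariant model does essentially no better before time $T^*$.

We prove this by showing that the relabelling *can* almost be decoded at time $T^*$. Up to that time, the relative entropy between the text and uniform noise is about $\log d!$. Successful decoding means that nearly all of this is information about the relabelling. The text with its relabelling hidden must then be close to noise.

### 4.2 Arbitrary token frequencies

Our second main result fixes the token frequencies, and makes no reference to the size of the vocabulary. Recall the quantity $\rho$ from (5).

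**Theorem 4.3.** *There is a universal constant $c>0$ with the following property. For every distribution $\mu_1\ge\mu_2\ge\cdots$ on a finite or infinite vocabulary, and every $T\ge64$,*
$$
c\,(1-\mu_1)\,\rho(\mu,T)\ \le\ R(\mu,T)\ \le\ 44\,\rho(\mu,T).
$$

*Proof.* Deferred to Appendix B.3. ∎

**Remark 4.4.** The languages used in the lower bound are not ergodic, but this is inessential. Restarting a stationary language from an independent copy, with probability $\zeta$ at each step, gives a mixing stationary language with the same frequencies. The law of its first $T$ tokens changes by at most $T\zeta$ in total variation. The error at time $t$ equals
$$
\sum_{x\in V^{t-1}}\sum_{v\in V}\mathbb E\,|p(xv)-p(x)Q(x)(v)|,
$$
which is continuous in this law, uniformly in $q$. Restricting to mixing languages therefore leaves $R(\mu,T)$ unchanged.

### 4.3 Cost of sampling the relabelling

The results above concern information only. The predictor $\mathrm{sym}(p)$ consults $p$ just once after drawing from $\gamma$, but this draw may be expensive. The usual key-search argument for ideal ciphers shows that no black-box method avoids the expense.

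**Proposition 4.5.** *Let $|V|=d<T$. Suppose an algorithm makes at most $M$ calls per prediction to an oracle $x\mapsto p(\cdot\mid x)$, and defines a lexinvariant predictor for every such oracle. Then on some language its error is at least $(1-d/T)(1-M/d!)$.*

*Proof.* Deferred to Appendix B.4. ∎

## 5 Examples

**Example 5.1.** Suppose a text of length $T$ uses $K$ distinct tokens out of $d$. Then $S\le K\log(d+1)$, and Theorem 3.3(a) bounds the average error by a constant times
$$
\sqrt{\frac{K\log d+\log(1/\delta)}{T}} .
$$
This can be small even when $T$ is far below $d$.

**Example 5.2.** Consider Zipf's law $\mu_v\propto v^{-s}$ on an infinite vocabulary, with $s>1$ fixed. We have
$$
\mathbb E\,S(\xi_{\le T})\le\sum_v\min\{1,T\mu_v\}\log(v+1)=O(T^{1/s}\log T),
$$
which bounds $\rho$ from above by Jensen's inequality. Conversely, let $\phi$ be the fraction of the tokens in $[T^{1/s},2T^{1/s}]$ that occur in $\xi_{\le T}$. Each occurs with probability bounded below, so $\mathbb E\sqrt\phi\ge\mathbb E\phi=\Omega(1)$. Since $S=\Omega(\phi\,T^{1/s}\log T)$, Theorem 4.3 yields
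$$
R(\mu,T)=\Theta\Big(T^{-\frac{s-1}{2s}}\sqrt{\log T}\Big).
$$
The worst-case convergence is thus very slow when $s$ is close to one.

**Example 5.3.** If $p$ is a stationary Markov chain of order $k$ on $d$ tokens, we need not average over positions. The quantity $\bar q(X_t\mid X_{<t})$ depends only on the pattern of the text, which has the same law under $p$ and $\bar p$. Hence
$$
\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_{<t})\,\|\,\bar q(\cdot\mid X_{<t})\big)=H_{\bar p}(X_t\mid X_{<t})-H_p(X_t\mid X_{<t}).
$$
The first entropy is nonincreasing in $t$ by stationarity, and the second is constant for $t>k$. The left-hand sides sum to at most $\log d!$, as shown in Appendix A. It follows that $\mathbb E\,e_t\le\Psi(\log d!/(t-k))$ at every position $t>k$.

## A Proofs: Symmetrising a language

We use a standard martingale bound (see e.g. Hutter and Muchnik, 2007), whose proof we include.

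**Lemma A.1.** *Let $m(\cdot\mid x)$ be subprobability vectors, and put $m(x):=\prod_tm(x_t\mid x_{<t})$. Suppose $m(x)>0$ whenever $p(x)>0$. Then with probability at least $1-\delta$, for all $T$,*
$$
\sum_{t\le T}\|p(\cdot\mid X_{<t})-m(\cdot\mid X_{<t})\|_1^2\le4\log\frac{p(X_{\le T})}{m(X_{\le T})}+8\log\frac1\delta .
$$

*Proof.* Abbreviate the two vectors at time $t$ by $p_t$ and $m_t$, and let $b_t:=\sum_v\sqrt{p_t(v)m_t(v)}\in(0,1]$. By Cauchy–Schwarz,
$$
\|p_t-m_t\|_1^2\le(2-2b_t)(2+2b_t)\le-8\log b_t.
$$
The process $\sqrt{m(X_{\le T})/p(X_{\le T})}\,\big/\prod_{t\le T}b_t$ is a nonnegative martingale with mean one. By Ville's maximal inequality, it never exceeds $1/\delta$, with probability at least $1-\delta$. Taking logarithms gives the claim. ∎

### A.1 Proof of Theorem 3.3

**(a)** Let $\nu(v):=(v+1)^{-3}$, so that $\sum_v\nu(v)\le1/3$. For $p([x])>0$, define
$$
m(v\mid x):=\frac{p([xv])}{p([x])}\times\begin{cases}1&\text{if $v$ occurs in $x$,}\\ \nu(v)&\text{otherwise.}\end{cases}
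$$
All unseen $v$ give the same pattern $[xv]$. If $\sigma$ is the mass of $m(\cdot\mid x)$ on seen tokens, its mass on unseen tokens is therefore at most $(1-\sigma)/3$. In particular it is a subprobability vector. The product telescopes:
$$
m(x)=p([x])\,e^{-3S(x)}\ge p(x)\,e^{-3S(x)}. \tag{8}
$$

We now compare $m$ with $\bar q$ at a fixed context. By (7), they agree on seen tokens. Let $a$ be their $\ell_1$ distance from $p(\cdot\mid x)$ on those tokens, and let $u$ be the mass of $p(\cdot\mid x)$ on unseen tokens. Then $1-\sigma\le u+a$, and so
$$
\begin{aligned}
\|p(\cdot\mid x)-\bar q(\cdot\mid x)\|_1&\le a+u+(1-\sigma)\le2(a+u),\\
\|p(\cdot\mid x)-m(\cdot\mid x)\|_1&\ge a+u-\tfrac13(1-\sigma)\ge\tfrac23(a+u).
\end{aligned}
$$
The first distance is thus at most three times the second. Lemma A.1 and (8) now give (a).

**(b)** Apply Lemma A.1 with $m=\bar q$, for which $m(x)=p([x])/|[x]|\ge p(x)/d!$. The same inequality and the chain rule give
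$$
\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_{<t})\,\|\,\bar q(\cdot\mid X_{<t})\big)=\mathbb E\log\frac{p(X_{\le T})}{m(X_{\le T})}\le\log d!.
$$
The bound on $\mathrm{err}_T$ follows from Jensen's inequality, since $\Psi$ is concave and nondecreasing.

**(c)** Let $x=X_{<t}$, and let $x'$ and $g$ be as in Definition 3.1. We have $\bar q(\cdot\mid x)=g\cdot\bar q(\cdot\mid x')$, and $\Pi_{x'}$ is a contraction fixing $\bar q(\cdot\mid x')$. Hence
$$
\|p(\cdot\mid x)-g\cdot\Pi_{x'}p(\cdot\mid x')\|_1\le\|p(\cdot\mid x)-\bar q(\cdot\mid x)\|_1+\|\bar q(\cdot\mid x')-p(\cdot\mid x')\|_1 .
$$
Since $x'$ has the same law as $x$, both terms have expectation $\mathbb E\,e_t$. ∎

## B Proofs: Optimal rates

### B.1 Proof of Proposition 4.2

**Parameters.** Let $s$ be the power of two in $[\log d,2\log d)$, and put $\eta:=1/\log s$. Let $\ell$ be the largest integer with $s^{\ell+4}\le d$, and put $N:=s^\ell$. Then
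$$
\eta\to0,\qquad \ell/s\le\eta,\qquad\log N=(1-o(1))\log d,\qquad\eta^2\log N\to\infty .
$$
We take $d$ large enough that $\beta s$ is an integer, $\ell\ge1$, and $\eta<1/2$.

Write $h:=\alpha-\beta$, $\alpha':=\alpha-\eta h$ and $\beta':=\beta+\eta h$. Put $r:=\mathrm{kl}(\alpha,\beta)$ and $r':=\mathrm{kl}(\alpha',\beta')$. Let $\kappa$ be the maximum of $1/(u(1-u))$ on $[\beta,\alpha_0]$. From (6),
$$
2h^2\le r\le\kappa h^2/2,\qquad 0\le r-r'\le\tfrac\kappa2\big(h^2-(1-2\eta)^2h^2\big)\le\kappa\eta r. \tag{9}
$$

**A family of nearly independent sets.** We use a Reed–Solomon construction. Let $\mathbb F$ be the field with $s$ elements, and fix $I\subseteq\mathbb F$ of size $\beta s$. Let $C:=\mathbb F\times(\mathbb F\setminus\{0\})\times\mathbb F$ and $m:=|C|\le s^3$. For each of the $N$ polynomials $f$ over $\mathbb F$ of degree less than $\ell$, put
$$
A_f:=\{(c_1,c_2,c_3)\in C:\ c_2f(c_1)+c_3\in I\}.
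$$
Varying $c_3$ shows that $|A_f|=\beta m$. Varying the constant term of $f$ shows that each element of $C$ lies in exactly $\beta N$ of these sets.

Now let $f\ne f'$. These agree on at most a fraction $\eta$ of the values $c_1$. At any other $c_1$, the pair $(c_2f(c_1)+c_3,\ c_2f'(c_1)+c_3)$ runs once through all ordered pairs of distinct field elements, and at most a fraction $\beta^2$ of these lie in $I\times I$. Therefore
$$
|A_f\cap A_{f'}|\le\big(\beta^2+\eta\beta(1-\beta)\big)m .
$$

Let $P_f$ be the distribution on $C$ that spreads mass $\alpha$ evenly over $A_f$ and mass $1-\alpha$ evenly over its complement. Its relative entropy from the uniform distribution is $r$, and the average of all the $P_f$ is uniform. For $f'\neq f$, the intersection bound gives
$$
P_f(A_{f'})\le\alpha\big(\beta+\eta(1-\beta)\big)+(1-\alpha)\beta(1-\eta)=\beta'. \tag{10}
$$

**The language.** Let $b:=\lfloor d/(mN)\rfloor$ and $d':=bmN$. Since $mN\le d/s$, we have $d'=(1-o(1))d$. Choose a set $V'$ of $d'$ tokens and split it into classes of size $bN$, indexed by $C$. Let $\Theta$ be the set of maps $\theta$ from $V'$ to the $N$ polynomials that take each value exactly $b$ times in every class.

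For $\theta\in\Theta$, the chain $p_\theta$ starts uniformly on $V'$. From a token $v$, it draws a class from $P_{\theta(v)}$, and then a uniform token of that class.

If $v$ is uniform on a class, or on all of $V'$, then $\theta(v)$ is uniform, and so the successor of $v$ is uniform on $V'$. It follows that $p_\theta$ is stationary, and that $X_{t+2}$ is uniform given $X_t$. In particular, the odd-indexed tokens are i.i.d. uniform, as are the even-indexed ones.

The languages $p_\theta$ are relabellings of one another. We take $p$ to be any one of them. By Remark 2.4, we may compute $\mathrm{err}_T(p,q)$ with $\theta$ uniform on $\Theta$ and $X\sim p_\theta$.

**Decoding at time $T^*$.** Put
$$
n:=\big\lceil(1+\eta)(\log N)/r'\big\rceil,\qquad T^*:=1+\lceil(1+\eta)nd'\rceil .
$$
By (9),
$$
(T^*-1)\,r=(1+o(1))\,d'\log N=(1+o(1))\log d!, \tag{11}
$$
so $T^*$ has the required size. We also have $n\ge nh^2\ge2(\log N)/\kappa$.

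Fix $\theta$ and $v\in V'$. By the strong Markov property, the classes following the first $n$ visits to $v$ are i.i.d. with law $P_{\theta(v)}$. Estimate $\theta(v)$ by the unique $f$, if there is one, such that at least $\alpha'n$ of these classes lie in $A_f$. This recovers $\theta(v)$ from $X_{\le T^*}$ unless one of three events occurs.

- *There are fewer than $n$ visits before time $T^*$.* The number of visits is a sum of two binomial variables, so its variance is at most twice its mean. Its mean is at least $(1+\eta)n$. By Chebyshev's inequality, this event has probability at most $4/(\eta^2n)$.
- *The true polynomial fails the test.* By Chebyshev's inequality, this has probability at most $1/(4n\eta^2h^2)$.
- *Another polynomial passes the test.* By (10) and the Chernoff bound, this has probability at most $Ne^{-nr'}\le N^{-\eta}$.

All three probabilities are $o(1)$. Subadditivity of entropy and Fano's inequality give
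$$
H(\theta\mid X_{\le T^*})\le\sum_{v\in V'}H(\theta(v)\mid X_{\le T^*})=o(d'\log N).
$$
On the other hand, $(bN)!\ge(bN/e)^{bN}$ and $b!\le b^b$ imply
$$
H(\theta)=m\log\frac{(bN)!}{(b!)^N}\ge d'(\log N-1).
$$
Consequently,
$$
I(\theta;X_{\le T^*})\ge(1-o(1))\,d'\log N. \tag{12}
$$

**The text is close to noise.** Let $U$ be uniform on $V'$. Let $\pi_t$ be the law of $X_t$ given $X_{<t}$, with $\theta$ integrated out, and let $D_T$ be the relative entropy of the marginal law of $X_{\le T}$ from $U^{\otimes T}$. Each transition of $p_\theta$ has relative entropy $r$ from $U$, so
$$
D_T=(T-1)r-I(\theta;X_{\le T}).
$$
By (11) and (12), $D_{T^*}=o(T^*r)$. The chain rule also gives
$$
D_T=\sum_{t\le T}\mathbb E\,\mathrm{KL}(\pi_t\,\|\,U)=\sum_{t\le T}\big(\log d'-H(X_t\mid X_{<t})\big).
$$
The marginal law of $X$ is stationary, so these summands are nondecreasing. For $T\le T^*$ we obtain $D_T/T\le D_{T^*}/T^*=o(r)=o(h^2)$. By the inequalities of Pinsker and Jensen,
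$$
\frac1T\sum_{t\le T}\mathbb E\|\pi_t-U\|_1\le\sqrt{2D_T/T}=o(h). \tag{13}
$$

**The error of a predictor.** Fix $t\ge2$, and write $P:=p_\theta(\cdot\mid X_{<t})$ and $Q:=Q(X_{<t})$. On $V'$, the vector $P$ takes only the values
$$
u_+:=\frac{\alpha}{\beta d'},\qquad u_-:=\frac{1-\alpha}{(1-\beta)d'}.
$$
Let $w(v)$ be the probability that $P(v)=u_+$ given $X_{<t}$. Then
$$
\pi_t(v)-1/d'=(w(v)-\beta)(u_+-u_-).
$$
Given $X_{<t}$, the prediction $Q$ is independent of $\theta$. For $v\in V'$ we therefore have
$$
\begin{aligned}
\mathbb E[\min\{P(v),Q(v)\}\mid X_{<t},Q]&=w(v)\min\{u_+,Q(v)\}+(1-w(v))\min\{u_-,Q(v)\}\\
&\le\beta\,Q(v)+(1-\beta)u_-+|\pi_t(v)-1/d'|.
\end{aligned}
$$
Here we replaced $w(v)$ by $\beta$, at a cost of at most $|w(v)-\beta|(u_+-u_-)$. Summing over $V'$ gives at most $1-h+\|\pi_t-U\|_1$. Since $P$ vanishes outside $V'$ and $\|P-Q\|_1=2-2\sum_v\min\{P(v),Q(v)\}$,
$$
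\mathbb E\|P-Q\|_1\ge2h-2\,\mathbb E\|\pi_t-U\|_1 .
$$
Summing over $2\le t\le T$ and applying (13) completes the proof. ∎

### B.2 Proof of Theorem 4.1

The upper bound is Theorem 3.3(b). For the limit, put $r_d:=\log d!/T$. By passing to subsequences, we may assume that $r_d\to r_\infty\in[0,\infty]$. Fix $\zeta\in(0,1)$.

Suppose first that $r_\infty>0$. There is a Bernoulli pair with relative entropy at most $r_\infty$ and distance greater than $(1-\zeta)\Psi(r_\infty)$. Move its two parameters slightly towards each other. By (6), we obtain $0<\beta<\alpha<1$, with $\beta$ dyadic, such that
$$
\mathrm{kl}(\alpha,\beta)<r_\infty,\qquad 2(\alpha-\beta)>(1-\zeta)\Psi(r_\infty).
$$
The first inequality ensures that $T\le T^*$ eventually. Also $\Psi(r_d)\to\Psi(r_\infty)$, since a concave function is continuous on $(0,\infty)$. Proposition 4.2 now shows that the ratio in the theorem has limit inferior at least $1-\zeta$.

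Suppose next that $r_\infty=0$. Take $\beta=1/2$, $\alpha_0=3/4$ and $\alpha=1/2+(1-\zeta)\sqrt{r_d/2}$. Then $\mathrm{kl}(\alpha,\beta)=(1+o(1))(1-\zeta)^2r_d$, so again $T\le T^*$ eventually. Moreover,
$$
2(\alpha-\beta)=(1-\zeta)\sqrt{2r_d}\ge(1-\zeta)\Psi(r_d).
$$
Proposition 4.2 gives the same conclusion. As $\zeta$ was arbitrary, the theorem follows. ∎

### B.3 Proof of Theorem 4.3

Put $\varphi(z):=\min\{1,\sqrt{z/T}\}$. This function is nondecreasing, concave and subadditive on $[0,\infty)$, and $\rho(\mu,T)=\mathbb E\,\varphi(S(\xi_{\le T}))$.

#### B.3.1 Upper bound

Let $p$ be stationary with frequencies $\mu$, and let $Z$ be the positive part of $\sum_{t\le T}e_t^2-108\,S(X_{\le T})$. Theorem 3.3(a) gives $\mathbb EZ\le72$. By Cauchy–Schwarz and $e_t\le2$,
$$
\frac1T\sum_{t\le T}e_t\le11\,\varphi(S(X_{\le T}))+\sqrt{Z/T}.
$$
Since $S\ge\log2$, we have $\sqrt{72/T}\le11\varphi(S)$. Hence $\mathrm{err}_T(p,\bar q)\le22\,\mathbb E\,\varphi(S(X_{\le T}))$.

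It remains to replace the text by an independent sample. This is a correlation-gap argument in the manner of Agrawal et al. (2012). For finite $A\subseteq V$, let $\Phi(A):=\varphi(\sum_{v\in A}\log(v+1))$. This set function is monotone and submodular. Let $\Xi_n:=\{\xi_1,\dots,\xi_n\}$, with $\xi$ independent of $X$, and put $a_n:=\mathbb E\,\Phi(\Xi_n)$.

Submodularity shows that the increments of $a_n$ are nonincreasing, so $a_{T+1}-a_T\le a_T/T$. It also gives
$$
\Phi(\{X_1,\dots,X_T\})\le\Phi(\Xi_T)+\sum_{t\le T}\big(\Phi(\Xi_T\cup\{X_t\})-\Phi(\Xi_T)\big).
$$
Each summand has expectation $a_{T+1}-a_T$, because $X_t\sim\mu$. Thus $\mathbb E\,\varphi(S(X_{\le T}))\le2a_T=2\rho(\mu,T)$, as required.

#### B.3.2 Preliminaries for the lower bound

We use the usual two-point inequality, applied one bit at a time as in Assouad (1983). A *coin of bias* $\varepsilon$ takes its two values with probabilities $(1\pm\varepsilon)/2$.

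**Lemma B.1.** *Let $P_+$ and $P_-$ be distributions on a finite set, and let $D(z)$ be a real random variable for each $z$ in that set. For $\varepsilon>0$ and any subset $E$,*
$$
\frac12\sum_{z\in E}\Big(P_+(z)\,\mathbb E|D(z)-\varepsilon|+P_-(z)\,\mathbb E|D(z)+\varepsilon|\Big)\ge\varepsilon\sum_{z\in E}\min\{P_+(z),P_-(z)\}.
$$
*Suppose also that $P_\pm$ are product distributions differing only in $n$ coins, which have bias $\pm\varepsilon$. If $\varepsilon\le1/2$ and $n\varepsilon^2\le1/6$, then $\sum_z\min\{P_+(z),P_-(z)\}\ge1/2$.*

*Proof.* The first claim follows from $|D-\varepsilon|+|D+\varepsilon|\ge2\varepsilon$. For the second,
$$
\mathrm{KL}(P_+\|P_-)=n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3n\varepsilon^2\le\frac12,
$$
and Pinsker's inequality applies. ∎

We may assume $\mu_1<1$. Put $\lambda:=(1-\mu_1)/3$. It will be enough to construct stationary languages $p_0$ whose frequencies $\mu^0$ satisfy $\mu^0\le\mu/\lambda$.

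Indeed, given such a $p_0$, let $p$ follow $p_0$ with probability $\lambda$. Otherwise, let it repeat forever a single token drawn from $(\mu-\lambda\mu^0)/(1-\lambda)$. Then $p$ is stationary with frequencies $\mu$, and its next-token law agrees with that of $p_0$ on contexts containing two distinct tokens. Write $\mathrm{err}'_T$ for the error counted only at such contexts. We obtain
$$
R(\mu,T)\ge\lambda\inf_{q\text{ lexinvariant}}\mathrm{err}'_T(p_0,q). \tag{14}
$$

Both of our constructions start by drawing two independent tokens from $\mu$, conditioned to be distinct. Call them $y_+<y_-$. The conditioning event has probability $1-\sum_v\mu_v^2\ge1-\mu_1$, so
$$
\mathbb P(v\in\{y_+,y_-\})\le2\mu_v/(1-\mu_1). \tag{15}
$$
Put $D(x):=Q(x)(y_+)-Q(x)(y_-)$. If the true next token is a coin of bias $\pm\varepsilon$ on $(y_+,y_-)$, then the prediction error is at least $|D(x)\mp\varepsilon|$.

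#### B.3.3 A language with one hidden bit

Given $y_\pm$, let the tokens of $p_0$ be i.i.d. coins of bias $\varepsilon:=1/\sqrt{6T}$ on $(y_+,y_-)$. By (15), $\mu^0\le\mu/\lambda$.

Condition on $y_\pm$, and fix $4\le t\le T$. Let $P_+$ be the law of $X_{<t}$, and let $P_-$ be its image under the transposition $g$ of $y_+$ and $y_-$. Let $E$ be the set of contexts containing both tokens. On $E$, the next-token law of $p_0$ is the coin of bias $\varepsilon$.

Lexinvariance gives $D(g\cdot x)\overset d=-D(x)$. The two halves of the left-hand side in Lemma B.1 are therefore equal, and that side bounds the error on $E$ from below. The two constant contexts contribute at most $2^{2-t}\le1/4$ to $\sum_x\min\{P_+(x),P_-(x)\}$. Hence the error on $E$ is at least $\varepsilon/4$. Summing over $t$ and using $T\ge64$ and (14),
$$
R(\mu,T)\ge\frac{\lambda}{11\sqrt T}. \tag{16}
$$

#### B.3.4 A language with many hidden bits

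We now encode many bits in the labels of a list of distinct tokens. The pattern of this list reveals nothing about them.

**The list.** Let $\ell:=\lfloor T/8\rfloor$ and $L:=\lfloor T/2\rfloor$, and put $V_j:=V\cap[2^j,2^{j+1})$. Independently of $y_\pm$, draw $\xi_1,\dots,\xi_\ell$ i.i.d. from $\mu$. Let $n_j$ be the number of distinct sampled tokens in $V_j$. For $j\ge3$, put $k_j:=\lceil n_j/8\rceil\le2^{j-3}$, and let
$$
K:=\sum_{j\ge3}k_j\le\ell,\qquad B:=\sum_{j\ge3}(j-2)k_j .
$$
Draw $\theta\in\{\pm1\}^B$ uniformly.

We build a list $u_1,\dots,u_K$ by going through $j=3,4,\dots$ and making $k_j$ selections at each $j$. A selection uses the next $j-2$ bits of $\theta$ to pick one of the $2^{j-2}$ smallest unused tokens of $V_{j-1}$, where $y_\pm$ count as used. This is possible because $k_j>0$ implies $|V_{j-1}|=2^{j-1}$, and at most $k_j+1\le2^{j-2}$ of these tokens are in use before any selection. The list and $y_\pm$ together determine $(k_j)$ and $\theta$.

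**The language.** The text consists of blocks of length $L$, with a uniformly random starting phase. Every block begins with
$$
y_+,\ y_+,\ y_-,\ y_-,\ u_1,\dots,u_K.
$$
The remaining $A:=L-4-K\ge T/4$ positions hold independent coins on $(y_+,y_-)$, drawn afresh in each block. Put
$$
B':=\min\{B,A\},\qquad\varepsilon:=\sqrt{B'/(12T)}.
$$
If $B=0$, the coins are fair. Otherwise, assign the indices $1,\dots,B'$ cyclically to the $A$ coin positions, and give a coin with index $i$ the bias $\varepsilon\theta_i$. This defines a stationary language $p_0$.

For $v\in V_{j-1}$, monotonicity of $\mu$ gives $\mathbb Ek_j\le\mathbb En_j\le\ell\,2^j\mu_v$. Each selection picks $v$ with probability at most $2^{2-j}$, so $v$ belongs to the list with probability at most $4\ell\mu_v\le L\mu_v$. A listed token occupies one position in each block. Together with (15), this gives
$$
\mu^0_v\le\frac{2\mu_v}{1-\mu_1}+\mu_v\le\frac{\mu_v}{\lambda}.
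$$

**The true next-token law.** Suppose $B\ge1$. The first $L$ tokens cover each block position once. They include at least three distinct tokens, which cannot happen when $B=0$.

Among these $L$ tokens, those occurring exactly once are the members of the list. They occupy a proper cyclic interval of positions, whose start reveals the phase. The first $L$ tokens thus determine the phase, $y_\pm$, $(k_j)$ and $\theta$. At any later coin position with index $i$, the next-token law of $p_0$ is exactly the coin of bias $\varepsilon\theta_i$.

**The error of a predictor.** Condition on the phase, on $y_\pm$, and on $(k_j)$, with $B\ge1$. Consider one of the $A$ coin positions $t\in(L,2L]$, and let $i$ be its index. Condition also on all bits other than $\theta_i$. Let $z$ be the sequence of coin outcomes before time $t$, and let $P_\pm$ be its law when $\theta_i=\pm1$.

For a given $z$, the two values of $\theta_i$ produce contexts that differ only in their lists. Both lists consist of distinct tokens other than $y_\pm$. Some permutation fixing $y_\pm$ therefore carries one context to the other. By lexinvariance, the law of $D(X_{<t})$ given $z$ does not depend on $\theta_i$.

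At most $2\lceil A/B'\rceil\le2T/B'$ earlier coins have index $i$, and $(2T/B')\varepsilon^2=1/6$. Lemma B.1 now shows that the expected error at time $t$ is at least $\varepsilon/2$. Since $A\ge T/4$, we have $B'\ge\min\{B,T\}/4$, and (14) gives
$$
R(\mu,T)\ge\frac\lambda8\,\mathbb E\,\varepsilon\ge\frac{\lambda}{56}\,\mathbb E\,\varphi(B). \tag{17}
$$

#### B.3.5 Conclusion of the proof

For $j\ge3$ we have $n_j\le8k_j$ and $j+1\le4(j-2)$, while $n_j\le 2^j$ for every $j$. Hence
$$
S(\xi_{\le\ell})\le\sum_{j\ge0}n_j(j+1)\log2\le(17+32B)\log2\le25(B+1).
$$
Since $T\ge64$, a sample of length $T$ splits into nine samples of length at most $\ell$. Subadditivity of $S$ and $\varphi$ then yields
$$
\rho(\mu,T)\le9\,\mathbb E\,\varphi(S(\xi_{\le\ell}))\le45\big(\mathbb E\,\varphi(B)+T^{-1/2}\big).
$$
By (16) and (17), the right-hand side is at most $45\cdot67\,R(\mu,T)/\lambda$. This proves the lower bound with $c=10^{-4}$. ∎

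### B.4 Proof of Proposition 4.5

Let $W$ be a table assigning an independent uniform string in $\{1,2\}^{T-d}$ to each permutation of $V$. The language $p_W$ draws a uniform permutation $\sigma$ and emits
$$
\sigma(1),\dots,\sigma(d),\ \sigma(w_1),\dots,\sigma(w_{T-d}),\qquad w:=W(\sigma),
$$
after which it repeats $\sigma(1)$. On contexts of probability zero, the oracle returns the uniform distribution. Each oracle answer then depends on at most one entry of $W$, namely the one indexed by the first $d$ tokens of the query.

Fix $t=d+j\le T$ with $j\geq1$. By lexinvariance, the error at time $t$ has the same law as the distance between the point mass at $w_j$ and the prediction for the context $(1,\dots,d,w_1,\dots,w_{j-1})$.

Let $W'$ be $W$ with its entry at $\sigma$ resampled, so that $W'$, $w$ and $\sigma$ are independent. Run the algorithm on this context with oracle $p_{W'}$. The run is independent of $(\sigma,w_j)$, so it queries the entry at $\sigma$ with probability at most $M/d!$. When it does not, it coincides with the run using $p_W$.

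Given $\sigma$ and the run with $p_{W'}$, the symbol $w_j$ is still uniform. The two possible point masses are at distance $2$, so the conditional expected error of that run is at least $1$. The expected error at time $t$ with oracle $p_W$ is therefore at least $1-M/d!$. Summing over $d<t\le T$ and choosing a table $W$ whose error is at least the average proves the claim. ∎
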